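# Optimal Pricing at a Large Electric Vehicle Charging Facility Uses Equally Spaced Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A charging facility can sell a few fixed charging rates, or it can let each user name any deadline. We determine which is optimal in the infinite-server model of Santoyo, Nilsson and Coogan, for users who leave once charged and have a continuum of impatience factors. The operator chooses a static tariff to minimize the mean cost of waiting, subject to bounds on the probabilities of exceeding the parking and power capacities. We assume that the power reserve is of order $\sqrt\lambda$, where $\lambda$ is the arrival rate, that the capacities leave room for differentiated service, and that the hardware limits on the rate do not bind in the limit. For all sufficiently large $\lambda$, we prove that every optimal tariff places all users on finitely many rates. These rates are exactly consecutive multiples of one unit, and the unit divides the power capacity. There are $\Theta(\sqrt\lambda)$ of them. We give an asymptotic formula for the unit and the form of the supporting prices.

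## 1 Introduction

Prices at an electric vehicle (EV) charging facility decide how fast users charge, and thereby how much space and power the facility needs. Santoyo, Nilsson and Coogan [1], extending [2], model two ways of setting them. In the *defined service level* (DSL) model, users select among finitely many rates. In the *prescribed deadline* (PD) model, they select a deadline, so a continuum of rates is available. For given prices, [1] bounds the probabilities that occupancy and total power exceed their limits.

Related work treats the sensitivity of occupancy to user behavior [3], capacity planning for given user classes [4], and the pricing of deadlines and priorities [5, 6]. In nonlinear pricing with a continuum of types, a finite menu is ordinarily an approximation, and $L$ items lose a surplus of order $L^{-2}$ [7, 8]. Finite menus can be exactly optimal for other reasons, as when a monopolist also controls what buyers know [9].

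In this paper, we ask which rates are used when a welfare-maximizing operator may choose *any* pricing function and the capacity probabilities are computed exactly. By [7, 8], one would expect a continuum. At a large facility the answer is a finite arithmetic progression.

The reason is as follows. If all rates and the power capacity are multiples of $h$, the total power cannot exceed the capacity by less than $h$. By the classical continuity correction [10], this is worth $h/2$ of extra capacity. Rounding costs each user only order $h^2$ [11]. A unit of capacity is worth order $\lambda^{-1/2}$ per user, which suggests a spacing of that order.

We make three contributions, for users who leave once charged and under the scaling of Assumption 3 below. First, we show that no distribution of rates, however irregular, improves asymptotically on this tradeoff, and we find its sharp constant. Second, we show that for all large $\lambda$ every optimizer lies *exactly* on a grid. Third, we determine the levels and the form of their prices. To our knowledge, neither this optimization problem nor this cause of finite menus has been studied before.

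The first step uses Beurling's majorant [12], which is equivalent to Prawitz's smoothing inequality [13]. The closest work in method is that of He and Cheng [14], who pass from asymptotic extremality of a two-point law to an exact Berry–Esseen bound for all large sample sizes. Their limiting lattice is fixed. Here the limiting law has a density, and a lattice of vanishing span must be detected in a lower-order term. Exactness then comes from an inequality that we prove for the standard operation of unbiased random rounding. The prices are externality charges in the sense of [15].

Section 2 formulates the problem, Section 3 contains the main results, Section 4 evaluates them in an example, and Section 5 concludes. The propositions are proved in the Appendix.

### 1.1 Notation

The standard normal distribution function and density are $\Phi$ and $\varphi$. We write $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. Positive constants $c,C$ may change between occurrences, and depend on neither the facility size nor the tariff. Limits are taken along a sequence of growing facilities.

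## 2 Charging Facility Model Formulation

We use the users of the free parking case of [1], who have no reason to stay beyond charging.

**Assumption 1 (Users).** Arrivals form a Poisson process of rate $\lambda$. Users carry i.i.d. pairs $(x,\alpha)$ consisting of an energy demand and an impatience factor. The demand lies in a compact subset of $(0,\infty)$ and is independent of $\alpha$. The factor $\alpha$ has a continuous positive density on $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$.

### 2.1 Tariffs and Assignments

Rates lie in $I=[R^{\min},R^{\max}]\subset(0,\infty)$. A *tariff* is a measurable function $P(x,r)\in\mathbb R\cup\{+\infty\}$, the price of energy $x$ delivered at the constant rate $r\in I$. Equivalently, it prices the deadline $x/r$. A DSL menu is the case $P(x,R^\ell)=xV^\ell$ for $\ell=1,\dots,L$, with all other rates unavailable.

**Assumption 2 (Rational Users).** Each user selects a minimizer of $P(x,r)+\alpha x/r$ and stays for time $x/r$. Only tariffs for which minimizers exist are admitted, and ties are resolved by a fixed measurable rule.

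Put $n=\lambda\mathbb E[x]$. An *assignment* is a probability law $\mu$ of $(\alpha,r)$ with the given $\alpha$-marginal. We write $\langle\cdot\rangle$ for averages under $\mu$. A tariff induces the energy-weighted assignment
$$\mu(\cdot)=\mathbb E[x;(\alpha,r)\in\cdot\,]/\mathbb E[x].$$
The users' total waiting cost per hour is $nJ$, where $J=\langle\alpha/r\rangle$. Payments are transfers and do not enter this cost.

As in [1], the facility is an $M/G/\infty$ queue. By the marking theorem, the rates of the vehicles present in steady state form a Poisson process with intensity $\nu$ given by
$$\int f\,d\nu=n\langle f(r)/r\rangle. \tag{1}$$
The occupancy $\eta$ is the number of its points, and the power $Q$ is their sum. We use (1) to define $\eta$ and $Q$ for every assignment. With $m_j=\langle r^j\rangle$, the $j$th cumulant of $Q$ is $nm_{j-1}$. In particular,
$$\mathbb E[\eta]=n\langle1/r\rangle,\qquad \mathbb E[Q]=n,\qquad \sigma^2:=\operatorname{Var}Q=nm_1 .$$

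### 2.2 Optimal Pricing under Capacity Limits

**Problem Statement 1.** Given capacities $\mathcal M,\mathcal R$ and risk levels $\delta,\gamma$, find the tariffs that minimize $J$ subject to
$$\mathbb P(\eta\le\mathcal M)\ge1-\delta,\qquad \mathbb P(Q\le\mathcal R)\ge1-\gamma. \tag{2}$$

An assignment satisfying (2) is *feasible*. Unlike [1], we allow usage equal to capacity, which makes the feasible set closed.

Fix $\delta\in(0,1)$ and $\gamma\in(0,1/2)$, and let $z=\Phi^{-1}(1-\gamma)>0$. We let $n\to\infty$, keeping the user distribution fixed, with
$$\mathcal M/n\to w,\qquad \mathcal R=n+z\sqrt{nv_n},\qquad v_n\to v. \tag{3}$$
Since $\eta$ is Poisson, the parking constraint is equivalent to $\langle1/r\rangle\le w_n$ for some $w_n\to w$.

The normal approximation gives the *limit problem* of minimizing $J$ subject to $\langle1/r\rangle\le w$ and $\langle r\rangle\le v$. By Cauchy–Schwarz, this requires $vw\ge1$. For $vw>1$, ignoring the limits on the rate, its unique solution is
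$$r_0(\alpha)=\sqrt{(\alpha+\beta)/\theta}.$$
Here $\beta$ is the least nonnegative number with $\mathbb E[(\alpha+\beta)^{1/2}]\,\mathbb E[(\alpha+\beta)^{-1/2}]\le vw$, and $\theta>0$ is fixed by $\mathbb E[r_0]=v$. Indeed, $r_0$ uniquely minimizes $(\alpha+\beta)/r+\theta r$, is feasible, and satisfies complementary slackness.

**Assumption 3 (Large Facility).** The capacities satisfy (3) with $vw>1$, and $r_0$ takes its values in the interior of $I$.

Define
$$w_0=\mathbb E[1/r_0],\qquad h_*=\frac{6\sqrt v}{zw_0},\qquad \kappa=\frac{3\theta v}{z^2w_0}=\frac{\theta w_0h_*^2}{12}.$$

## 3 Main Results

We first show that nearly optimal assignments lie close to a grid. We then show that moving them onto the grid is a strict improvement, and deduce the main theorem. Assumptions 1–3 hold throughout. The propositions allow rates in the larger interval $I^+=[R^{\min}/2,2R^{\max}]$, which leaves room for rounding.

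### 3.1 Nearly Optimal Assignments

Write $\mathbb E[e^{itQ}]=e^{\Gamma(t)}$, where
$$\Gamma(t)=\int(e^{itr}-1)\,d\nu,\qquad \rho(t)=-\operatorname{Re}\Gamma(t)=\int(1-\cos tr)\,d\nu .$$
With $t_0=1/(2R^{\max})$, we have $\rho(t)\ge cnt^2$ for $|t|\le t_0$. Let $T$ be the largest number in $[t_0,n]$ such that $\rho\ge\log^2n$ on $[t_0,T]$. Then
$$\rho(t)\ge\min\{cnt^2,\log^2n\}\qquad(|t|\le T). \tag{4}$$
The number $h_T=2\pi/T$ serves as a grid spacing for an arbitrary assignment.

We measure misalignment with Beurling's function and its excess over a step:
$$H(x)=\frac{\sin^2\pi x}{\pi^2}\Big(\sum_{j\ge0}\frac1{(x+j)^2}-\frac1x\Big),\qquad \Psi=H-\mathbf 1_{(-\infty,0]}.$$
The function $\Psi$ is nonnegative and vanishes exactly on the integers.

**Proposition 1.** *There are numbers $\bar J_n$ with the following properties.*

1. *There are feasible assignments with rates in $I$ and $n(J-\bar J_n)\to-\kappa$.*
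2. *Every sequence of feasible assignments with $J\le\bar J_n+O(1/n)$ satisfies $\langle(r-r_0)^2\rangle\to0$ and*
$$n(J-\bar J_n)\ge-\kappa+\frac{\theta w_0}{12}\big(\sqrt n\,h_T-h_*\big)^2+cn\,\mathbb E\Big[\Psi\Big(\frac{Q-\mathcal R}{h_T}\Big)\Big]-o(1). \tag{5}$$

Call a sequence of feasible assignments *efficient* if $n(J-\bar J_n)\le-\kappa+o(1)$. By Proposition 1, it satisfies
$$\langle(r-r_0)^2\rangle\to0,\qquad \sqrt n\,h_T\to h_*,\qquad \mathbb E\big[\Psi((Q-\mathcal R)/h_T)\big]=o(1/n). \tag{6}$$

Given $h>0$, write each rate as $r=h(k+y)$ with $k\in\mathbb Z$ and $-1/2<y\le1/2$. Put
$$B=\int y\,d\nu,\qquad D_1=\int|y|\,d\nu,\qquad D_2=\int y^2\,d\nu .$$
An efficient sequence is *aligned with $h$* if $N=\mathcal R/h$ is an integer, $\sqrt n\,h\to h_*$, $B\to0$ and $D_2\to0$.

**Proposition 2.** *Every efficient sequence is aligned with some sequence $h$.*

### 3.2 Assignments on a Grid

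Given $y$, let $y'$ equal $\operatorname{sgn}y$ with probability $|y|$, and $0$ otherwise. Let $p(r,r')$ be the law of $r'=h(k+y')$, which has mean $r$. Define the *rounded assignment* $\mu'$ by moving a user from $r$ to $r'$ with probability $(r'/r)\,p(r,r')$.

These probabilities sum to one, and under them the mean of $1/r'$ is $1/r$. Rounding therefore preserves both $J$ and the law of $\eta$. By (1), the new power $Q'$ is obtained in law by applying $p$ independently to each vehicle present.

**Proposition 3.** *Suppose an efficient sequence is aligned with $h$. For all large $n$ at which $D_1>0$,*
$$\mathbb P(Q'\le\mathcal R)-\mathbb P(Q\le\mathcal R)\ge cD_1n^{-5/3}>0 .$$

Thus rounding adds mean-zero noise to the load and still lowers the risk of overload. This holds however small $D_1$ is, which is what yields an exact conclusion.

**Proposition 4.** *Let $\mathcal R/h$ be an integer and $\sqrt n\,h\to h_*$. Suppose that $\mu$ minimizes $J$ among feasible assignments with rates in $h\mathbb Z\cap I^+$, and that this sequence is efficient. Then, for all large $n$:*

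1. *$\mathbb P(Q\le\mathcal R)=1-\gamma$.*
2. *The rates used are consecutive multiples of $h$, and $r=r_0(\alpha)+o(1)$ uniformly outside a $\mu$-null set.*
3. *For some $\hat\beta\ge0$ and $\Lambda>0$, the assignment is induced by offering these rates at the prices per unit energy*
$$V(r)=\frac{\hat\beta+\Lambda\,\mathbb P(\mathcal R-r<Q\le\mathcal R)}{r}. \tag{7}$$

### 3.3 Structure of Optimal Tariffs

**Theorem 1.** *Under Assumptions 1–3, Problem Statement 1 has a solution for all sufficiently large $n$, and every solution has the following properties.*

1. *There are positive integers $N,k_0,L$ such that, with $h=\mathcal R/N$, users almost surely select one of the rates*
$$R^\ell=(k_0+\ell-1)h,\qquad \ell=1,\dots,L,$$
*and each is selected with positive probability.*
2. *As $n\to\infty$,*
$$h\sim\frac{h_*}{\sqrt n}\sim\frac{6}{z^2}\cdot\frac{\mathcal R-\mathbb E[Q]}{\mathbb E[\eta]},\qquad L\sim\frac{r_0(\alpha_{\max})-r_0(\alpha_{\min})}{h_*}\sqrt n .$$
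3. *The DSL menu with rates $R^\ell$ and prices $V^\ell=V(R^\ell)$ of the form (7) induces the same choices.*
4. *Feasible tariffs under which the selected rate has a density bounded uniformly in $n$ have an hourly waiting cost that is higher by at least $\kappa-o(1)$.*

**Proof.** The assignments with rates in $I$ form a weakly compact set. On it, $J$, $\langle1/r\rangle$ and the law of $Q$ are continuous, so $\mathbb P(Q\le\mathcal R)$ is upper semicontinuous. By Proposition 1, optimal assignments exist for large $n$, and any sequence $\mu$ of them is efficient.

Take $h$ from Proposition 2, and let $\mu'$ be the rounded assignment. Its rates lie in $h\mathbb Z\cap I^+$, and $J(\mu')=J(\mu)$. It is feasible by Proposition 3.

Let $\mu''$ minimize $J$ among feasible assignments on that grid. Since $J(\mu'')\le J(\mu)$, this sequence is efficient. By Proposition 4 and Assumption 3, its rates lie in $I$. Hence $J(\mu'')\ge J(\mu)=J(\mu')$, and $\mu'$ is itself optimal on the grid.

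Proposition 4 now gives $\mathbb P(Q'\le\mathcal R)=1-\gamma$. If $D_1>0$, Proposition 3 would make $\mu$ infeasible. Therefore $D_1=0$ and $\mu=\mu'$ for all large $n$.

By Proposition 4, $\mu$ is induced by a DSL menu. So optimal tariffs exist, and each induces an optimal assignment. Weighting by $x>0$ does not change null sets, so Statements 1–3 follow from Proposition 4, (3) and $\mathbb E[\eta]\sim nw_0$.

For Statement 4, the rate also has a bounded density under the induced assignment. For $t\ge t_0$, the probability that $tr$ lies within $a$ of $2\pi\mathbb Z$ is then at most $Ca$. Thus $\rho(t)\ge cn$, so $T=n$ and $\sqrt n\,h_T\to0$. By (5), $J\ge\bar J_n-o(1/n)$, whereas the optimum is efficient. ∎

**Remark 1.** Under (7), a user pays an hourly parking fee $\hat\beta$. The user also pays an hourly charge proportional to the probability that adding their vehicle causes an overload. Any constant energy price may be added. If parking is scarce, in the sense that $\beta>0$, then $w_0=w$ and
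$$h\sim\frac{6(\mathcal R-\lambda\mathbb E[x])}{z^2\mathcal M},$$
which does not involve the distribution of impatience.

## 4 Numerical Study

We evaluate the asymptotic formulas in an example. The values are leading terms, and are not computed optima.

Let $\alpha$ be uniform on $[1,9]$ dollars per hour, $\mathbb E[x]=50$ kWh and $I=[5,50]$ kW. Take $z=3$, $v=26$ kW and $w>1/24$ spaces per kW. Then $\beta=0$, $\theta=1/144$ and $w_0=1/24$, and $r_0=12\sqrt\alpha$ ranges from 12 to 36 kW.

| $\lambda$ (EVs/hr.) | $\mathcal R$ (kW) | $\mathbb E[\eta]$ | $h$ (kW) | $L$ |
|---|---|---|---|---|
| 52 | 3380 | 108 | 4.8 | 5 |
| 208 | 11960 | 433 | 2.4 | 10 |

Here $\kappa=13/9$ dollars per hour, against a total waiting cost of about 469 dollars per hour in the first row. The saving is small. Its significance is that a short menu need not be a compromise.

## 5 Conclusion

For users who leave once charged, and under Assumption 3, optimizing over all deadline tariffs at a sufficiently large facility returns a service level menu. Its rates are consecutive multiples of a unit that divides the power capacity. Our proof gives no explicit threshold on the facility size. It also does not cover users with a desired length of stay. Their cost has a kink, so rounding can cost them order $h$, and the answer may be different.

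## Appendix A: Proofs and Additional Propositions

### A.1 A Smoothing Identity

**Fact 1 ([12]).** *We have $\Psi\ge0$, $\Psi=0$ on $\mathbb Z$, and $\int\Psi=1/2$. The function $-H'$ is integrable. Its Fourier transform at frequency $2\pi s$ vanishes for $|s|\ge1$, and for $|s|<1$ equals*
$$\pi s(1-|s|)\cot\pi s+|s|-i\pi s(1-|s|).$$

This transform is bounded in modulus by $C(1-|s|)$. Let $F_1,F_2$ be finite signed measures with equal mass and finite first absolute moments. Integration by parts and Parseval's identity give
$$\Big|\int H\,d(F_1-F_2)\Big|\le C\int_{-2\pi}^{2\pi}\frac{2\pi-|t|}{|t|}\,|\hat F_1(t)-\hat F_2(t)|\,dt. \tag{8}$$

We also have
$$\Psi(x)\ge\frac{\sin^2\pi x}{\pi^2|x|(2|x|+1)}. \tag{9}$$
For $x>0$, this follows from $\sum_{j\ge0}(x+j)^{-2}\ge1/x+1/(2x^2)$. For $x<0$, use $\sum_{j\in\mathbb Z}(x+j)^{-2}=\pi^2/\sin^2\pi x$ and $\sum_{j\ge1}(|x|+j)^{-2}\le1/(|x|+1/2)$. Both estimates of the sums follow from convexity.

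Let $G$ be the two-term Edgeworth approximation to the distribution function of $Q$. Its Fourier–Stieltjes transform is
$$\hat G(t)=e^{int-\sigma^2t^2/2}\Big(1+\frac{nm_2(it)^3}{6}+\frac{nm_3(it)^4}{24}+\frac{n^2m_2^2(it)^6}{72}\Big).$$
Put $\zeta=(\mathcal R-n)/\sigma=z\sqrt{v_n/m_1}$.

**Proposition 5.** *Suppose either that $h=h_T$, or that $\mathcal R$ and all rates lie in $h\mathbb Z$ and $t_0\le\pi/h\le T$. Then, uniformly over assignments,*
$$\mathbb P(Q\le\mathcal R)+\mathbb E\Big[\Psi\Big(\frac{Q-\mathcal R}h\Big)\Big]=G(\mathcal R)+\frac h\sigma\Big(\frac{\varphi(\zeta)}2+o(1)\Big)+O(n^{-3/2}).$$

**Proof.** The left side is $\mathbb E[H((Q-\mathcal R)/h)]$. For $|t|\le t_0$,
$$|e^{\Gamma(t)}-\hat G(t)|\le Cn^{-3/2}|\sigma t|e^{-cnt^2}.$$
This is Taylor's theorem when $|\sigma t|\le n^{1/10}$, and beyond that range each term separately obeys the bound. For $t_0\le|t|\le T$, both terms are $O(n^{-10})$. After rescaling, these frequencies contribute $O(n^{-3/2})$ to (8).

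In the second case we must also treat $|t|=2\pi/h-\tau$ with $0\le\tau\le\pi/h$. By periodicity of $\Gamma$ and (4), these frequencies contribute at most
$$Ch^2\int_0^{\pi/h}\tau\big(e^{-cn\tau^2}+n^{-10}\big)\,d\tau=O(h^2/n+n^{-10}).$$

We may therefore replace the law of $Q$ by $dG$, which gives $G(\mathcal R)+h\int\Psi(x)G'(\mathcal R+hx)\,dx$. Since $h$ is bounded, $\sigma G'(\mathcal R+hx)=\varphi(\zeta)+o(1)$ for each $x$, and $\sigma G'$ is bounded. Dominated convergence finishes the proof. ∎

### A.2 Proof of Proposition 1

**Step 1: Linearizing the power constraint.** For a smooth function $g$,
$$G(\mathcal R)=\Phi(\zeta)-\frac{\varphi(\zeta)(\zeta^2-1)m_2}{6m_1^{3/2}\sqrt n}+\frac{g(\zeta,m_1,m_2,m_3)}n .$$
Treat the moments as independent variables in their compact ranges. For large $n$, the derivative in $m_1$ lies in $[-C,-c]$, and at $m_1=v+o(1)$ it tends to $-z\varphi(z)/(2v)$. By the implicit function theorem, $G(\mathcal R)=1-\gamma$ at
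$$m_1=v_n-b_nm_2+\frac{g_1(m_2,m_3,v_n)}n+O(n^{-3/2}),\qquad b_n=\frac{z^2-1}{3z\sqrt{nv_n}},$$
with $g_1$ continuous. Define the slack
$$s=v_n+\frac{g_1(\mathbb E[r_0^2],\mathbb E[r_0^3],v)}n-\langle r+b_nr^2\rangle .$$
The mean value theorem gives $G(\mathcal R)-(1-\gamma)=A\,(s+O(1/n))$ with $c\le A\le C$. By Proposition 5, every feasible assignment therefore has
$$s\ge-C(h_T/\sqrt n+1/n). \tag{10}$$

If $\langle(r-r_0)^2\rangle\to0$, then $A\to z\varphi(z)/(2v)$ and the error $O(1/n)$ becomes $o(1/n)$. If in addition $h=O(n^{-1/2})$ is as in Proposition 5, then
$$\mathbb P(Q\le\mathcal R)-(1-\gamma)+\mathbb E\Big[\Psi\Big(\frac{Q-\mathcal R}h\Big)\Big]=A\Big(s+\frac{h\sqrt v}{z\sqrt n}+o(1/n)\Big). \tag{11}$$

**Step 2: The benchmark.** Let $\bar J_n$ be the minimum of $J$ over assignments with rates in $I^+$, subject to $\langle1/r\rangle\le w_n$ and $s\ge0$. This problem is linear in $\mu$. A constant rate slightly below $v$ satisfies both constraints with a uniform margin. Hence there are bounded Lagrange multipliers $\beta_n,\theta_n\ge0$.

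The solution is the pointwise minimizer $r_n(\alpha)$ of
$$f_n(\alpha,r)=(\alpha+\beta_n)/r+\theta_n(r+b_nr^2),$$
a function with $\partial_r^2f_n\ge c$ for large $n$. Any limit point $(\beta',\theta')$ of the multipliers gives a limit of $r_n$ that satisfies the optimality conditions of the limit problem. That limit is thus $r_0$. Since $r_0$ is interior, $\alpha+\beta'=\theta'r_0(\alpha)^2$ for all $\alpha$, so $(\beta',\theta')=(\beta,\theta)$. The implicit function theorem then gives $r_n\to r_0$ in $C^1$.

By complementary slackness, every assignment satisfies
$$J-\bar J_n=\Delta+\theta_ns+\beta_n(w_n-\langle1/r\rangle), \tag{12}$$
where
$$\Delta=\langle f_n(\alpha,r)-f_n(\alpha,r_n)\rangle\ge c\langle(r-r_n)^2\rangle .$$
For $r-r_n=o(1)$, the integrand of $\Delta$ is $(\theta/r_0+o(1))(r-r_n)^2$.

**Step 3: Statement 1.** Choose $h$ with $\mathcal R/h\in\mathbb Z$ and $\sqrt n\,h\to h_*$. For $p\in\mathbb R^2$ with $|p|\le h$, assign to $\alpha$ the multiple of $h$ nearest to $r_n(\alpha)+p_1+p_2\alpha$. These rates lie in $I$ for large $n$.

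Because $r_0'>0$ and $\alpha$ has a continuous density, the rounding error divided by $h$ is asymptotically uniform on $[-1/2,1/2]$ and independent of $\alpha$. This holds uniformly in $p$. The vector $(\langle1/r\rangle,\langle r+b_nr^2\rangle)$ is continuous in $p$, and differs from its value at $r_n$ by
$$\begin{pmatrix}-\mathbb E[r_0^{-2}]&-\mathbb E[\alpha r_0^{-2}]\\ 1&\mathbb E[\alpha]\end{pmatrix}p+o(h).$$
The determinant is $\operatorname{Cov}(\alpha,r_0^{-2})<0$. Fix $a>0$. Since $1/n=o(h)$, Brouwer's theorem gives $p=o(h)$ with
$$\langle1/r\rangle=\mathbb E[1/r_n],\qquad s=-\frac{h\sqrt v}{z\sqrt n}+\frac an .$$
For this $p$, the parking constraint holds, the last term of (12) vanishes, and $\Delta\sim\theta w_0h^2/12$.

Some $j\ge c/h$ consecutive grid points each carry mass at least $ch$. Hence, for $t_0\le t\le\pi/h$,
$$\rho(t)\ge cnh\Big(j-\Big|\frac{\sin(jth/2)}{\sin(th/2)}\Big|\Big)\ge cn .$$
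So $T\ge\pi/h$, and (11) applies with a vanishing $\Psi$ term. The assignment is therefore feasible for large $n$. By (12),
$$n(J-\bar J_n)\to\theta\big(w_0h_*^2/12-h_*\sqrt v/z+a\big)=-\kappa+\theta a .$$
Now let $a\to0$ sufficiently slowly.

**Step 4: Statement 2.** Put $h=h_T$, which is bounded, and $d(r)=\operatorname{dist}(r,h\mathbb Z)$. By (10) and (12),
$$\Delta\le C(h/\sqrt n+1/n), \tag{13}$$
so $\langle(r-r_0)^2\rangle\to0$.

Suppose $T<n$. Then $\rho(T)=\log^2n$. Since $1-\cos Tr\ge8d(r)^2/h^2$, we get $\langle d(r)^2\rangle=o(h^2)$. On the other hand, $r_n(\alpha)$ has a bounded density, so $\mathbb E[d(r_n)^2]\ge ch^2$. The triangle inequality gives $\Delta\ge ch^2$, and (13) gives $h=O(n^{-1/2})$.

By convexity, the integrand of $\Delta$ is at least $(\theta/r_0-o(1))\min\{|r-r_n|,h\}^2$. Moreover,
$$\min\{|r-r_n|,h\}^2\ge d(r_n)^2-h\,d(r).$$
The equidistribution used in Step 3 now yields
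$$\Delta\ge\theta w_0h^2/12-o(1/n).$$
If $T=n$, this bound and $h=O(n^{-1/2})$ are trivial. Insert the bound and (11) into (12), use feasibility, and complete the square to obtain (5). ∎

### A.3 Proof of Proposition 2

Let $\chi(t)=\mathbb E[e^{it(Q-\mathcal R)}]$ and $X=(Q-\mathcal R)/h_T$. By (6), $\chi(s/\sigma)\to e^{-s^2/2-isz}$ for each $s$. The integral of this limit is $2\pi\varphi(z)$.

The Fejér kernel $\omega(x)=(1-\cos x)/(\pi x^2)$ has transform $\max\{1-|t|,0\}$. By (9), $\omega(x)(1-\cos2\pi x)\le C\Psi(x)$. Thus (6) gives
$$\mathbb E[\omega(X)\cos2\pi X]=\mathbb E[\omega(X)]+o(1/n).$$
Fourier inversion and (4) give $\mathbb E[\omega(X)]\sim h_T\varphi(z)/\sigma$, which is of order $1/n$. Put $a(t)=1-h_T|t-T|$ on the window $W=[T-1/h_T,T+1/h_T]$. Inverting the left side as well, we find
$$\sigma\operatorname{Re}\int_Wa(t)\chi(t)\,dt\to2\pi\varphi(z). \tag{14}$$

Let $t_1$ minimize $\rho$ on $W$. The function $\sqrt{2\rho(t)}=\|e^{itr}-1\|_{L^2(\nu)}$ is even and subadditive. So for $t\in W$ we have $\rho(t-t_1)\le4\rho(t)$, and hence
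$$\rho(t)\ge\rho(t_1)/2+\rho(t-t_1)/8. \tag{15}$$
Here $|t-t_1|\le2/h_T<T$, so (4) applies. The left side of (14) is then at most $Ce^{-\rho(t_1)/2}(a(t_1)+o(1))$. It follows that $\rho(t_1)=O(1)$ and that $t_1$ is interior to $W$. In particular, $\rho'(t_1)=\int r\sin(t_1r)\,d\nu=0$.

For $\tau=O(n^{-1/2})$, this identity and Cauchy–Schwarz give
$$\begin{aligned}\Gamma(t_1+\tau)-\Gamma(t_1)-\Gamma(\tau)&=\int(e^{it_1r}-1)(e^{i\tau r}-1)\,d\nu\\&=O\big(|\tau|\rho(t_1)+\tau^2\sqrt{n\rho(t_1)}\big)=o(1).\end{aligned} \tag{16}$$
Using (15) and (4) to control the tails, the left side of (14) equals $2\pi\varphi(z)\,a(t_1)\operatorname{Re}\chi(t_1)+o(1)$. Therefore $a(t_1)\to1$ and $\chi(t_1)\to1$. In particular, $t_1\sim T$ and $\rho(t_1)\to0$.

Let $b=\operatorname{Im}\Gamma(t_1)$. Then $|b|\le C\sqrt{n\rho(t_1)}=o(\sqrt n)$. Since $\chi(t_1)\to1$, there is an integer $N$ with $t_1\mathcal R-b=2\pi N+o(1)$. Put $h=\mathcal R/N$ and
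$$\tau=2\pi/h-t_1=(-b+o(1))/\mathcal R=o(n^{-1/2}).$$
As $\mathcal R-n=O(\sqrt n)$, we have $\Gamma(\tau)=in\tau+o(1)=-ib+o(1)$. By (16),
$$\Gamma(2\pi/h)=\int(e^{2\pi iy}-1)\,d\nu\to0 .$$
The real part gives $D_2\to0$. The imaginary part is $2\pi B+O(D_2)$, so $B\to0$. Finally, $h\sim h_T$. ∎

### A.4 A Local Limit Estimate

Consider an efficient sequence aligned with $h$. Let $K$ and $Y$ be the sums of $k$ and $y$ over the vehicles present, so that $Q/h=K+Y$. The mass of $\nu$ is of order $n$, each $k$ is of order $\sqrt n$, and $\sigma_K=(\int k^2d\nu)^{1/2}\sim\sigma/h$ is of order $n$.

Let $\rho_K(t)=\int(1-\cos tk)\,d\nu$ and $\|t\|=\operatorname{dist}(t,2\pi\mathbb Z)$. The triangle inequality in $L^2(\nu)$ gives
$$\rho(t/h)\le2\rho_K(t)+t^2D_2,\qquad \rho_K(t)\le2\rho(t/h)+t^2D_2. \tag{17}$$
By (6), $\pi/h<T$ for large $n$. So (4), (17) and periodicity give, uniformly in $t$,
$$\rho_K(t)\ge c\min\{n^2\|t\|^2,\log^2n\}-o(1). \tag{18}$$

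**Proposition 6.** *Let $P_j=\mathbb P(K=N-j)$. Uniformly for $0\le j\le C\sqrt n$,*
$$P_j=\frac{\varphi(z)+o(1)}{\sigma_K},\qquad P_{j+1}-P_j=\frac{z\varphi(z)+o(1)}{\sigma_K^2},$$
$$P_{j+2}-2P_{j+1}+P_j=\frac{(z^2-1)\varphi(z)+o(1)}{\sigma_K^3}.$$

**Proof.** The $m$th difference equals
$$\frac1{2\pi}\int_{-\pi}^{\pi}\mathbb E[e^{it(K-N)}]\,e^{itj}(e^{it}-1)^m\,dt .$$
We have $\mathbb E[K]=n/h-B$, so $(N-\mathbb E[K])/\sigma_K\to z$. Also $\int k^3d\nu=o(\sigma_K^3)$. Substitute $t=s/\sigma_K$ and use (18) to control the tails. Multiplied by $\sigma_K^{m+1}$, the expression tends to
$$\frac1{2\pi}\int(is)^me^{-s^2/2-isz}\,ds=(-1)^m\varphi^{(m)}(z).\qquad∎$$

### A.5 Proof of Proposition 3

Put $X=Q/h-N$ and $X'=Q'/h-N$. Since $X'$ is an integer,
$$\mathbb P(Q'\le\mathcal R)-\mathbb P(Q\le\mathcal R)=\mathbb E[\Psi(X)]+\mathbb E[H(X')]-\mathbb E[H(X)]. \tag{19}$$

**Step 1: Rounding barely changes the mean of $H$.** The characteristic exponents of $Q/h$ and $Q'/h$ are
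$$\int(e^{itk}e^{ity}-1)\,d\nu\quad\text{and}\quad\int\Big(e^{itk}\big(1-|y|+|y|e^{it\operatorname{sgn}y}\big)-1\Big)d\nu .$$
By Taylor's theorem, they differ by at most $t^2D_1$. For $|t|\le2\pi$, both have real part at most $-\rho_K(t)/2+o(1)$. This follows from (17) for the first, and from $1-|y|\ge1/2$ for the second.

By (18), the characteristic functions differ by at most $Ct^2D_1(e^{-cn^2\|t\|^2}+n^{-10})$. Since $|t|(2\pi-|t|)\le C\|t\|$, inequality (8) gives
$$|\mathbb E[H(X')]-\mathbb E[H(X)]|\le CD_1n^{-2}. \tag{20}$$

It remains to prove $\mathbb E[\Psi(X)]\ge cD_1n^{-5/3}$. Let the subscript $N$ denote conditioning on $K=N$, an event of probability $P_0\ge c/n$ on which $X=Y$. By (9),
$$\mathbb E[\Psi(X)]\ge\frac cn\,\mathbb E_N\big[|Y|;|Y|\le3/4\big]. \tag{21}$$

**Step 2: Conditional covariances.** Put $q_j=P_j/P_0$. Summing the differences in Proposition 6 gives, for $j,j'\le C\sqrt n$,
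$$q_j-1=(z+o(1))\frac j{\sigma_K},\qquad q_{j+j'}-q_j-q_{j'}+1=(z^2-1+o(1))\frac{jj'}{\sigma_K^2}.$$
Hence $q_{j+j'}-q_jq_{j'}=-(1+o(1))jj'/\sigma_K^2$.

For a Poisson process $\Pi$ of intensity $\nu$, the Mecke formula [16, Ch. 4] states that
$$\mathbb E\sum_{r\in\Pi}f(r,\Pi)=\int\mathbb E[f(r,\Pi+\delta_r)]\,d\nu .$$
Let $S_g=\sum_{r\in\Pi}g(r)$ for bounded $g$. Applying the formula once and twice gives
$$\mathbb E_N[S_g]=\int gq_k\,d\nu,\qquad \mathbb E_N[S_fS_g]=\int fgq_k\,d\nu+\iint f(r)g(\tilde r)\,q_{k+\tilde k}\,d\nu\,d\nu .$$
Therefore
$$\operatorname{Cov}_N(Y,S_g)=\int ygq_k\,d\nu-\frac{\int yk\,d\nu\int gk\,d\nu}{\sigma_K^2}+o\Big(\frac{D_1}n\int|g|\,d\nu\Big). \tag{22}$$

**Step 3: $\mathbb E_N[Y^2]\ge cD_2$.** Since $D_1^2\le CnD_2$, Step 2 gives
$$\mathbb E_N[Y]=B+O(\sqrt{D_2}),\qquad \operatorname{Var}_NY=D_2-\sigma_K^{-2}\Big(\int yk\,d\nu\Big)^2+o(D_2).$$
If $|B|>n^{1/4}\sqrt{D_2}$, the first identity proves the claim.

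Otherwise, let $\bar k$ be the average of $k$ under the normalized measure $\nu$. Since $\bar k^2\nu(I^+)\ge c\sigma_K^2$, we have $\int(k-\bar k)^2d\nu\le(1-c)\sigma_K^2$. Thus
$$\sigma_K^{-1}\Big|\int yk\,d\nu\Big|\le\sqrt{(1-c)D_2}+C|B|/\sqrt n,$$
and the second identity proves the claim.

**Step 4: Removing the cutoff in (21).** Let $u=\pm2\log(1/D_2)$. Exponential tilting gives
$$\mathbb E[e^{uY};K=N]=\exp\Big(\int(e^{uy}-1)\,d\nu\Big)\,\mathbb P^u(K=N),$$
where $\mathbb P^u$ refers to the intensity $e^{uy}\nu$. Because $|y|\le1/2$, the integral is at most $|uB|+4D_2e^{|u|/2}=|uB|+4$.

Outside a set of $\nu$-mass at most $u^2D_2=o(1)$, we have $e^{uy}\ge1/e$. Hence (18) persists under $\mathbb P^u$, and Fourier inversion gives $\mathbb P^u(K=N)\le C/n$. It follows that $\mathbb E_N[e^{|uY|}]\le Ce^{|uB|}$.

For large $|u|$ and $|Y|>3/4$, we have $Y^2\le e^{|u|(|Y|-3/4)}$. Consequently,
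$$\mathbb E_N[Y^2;|Y|>3/4]\le CD_2^{3/2-2|B|}=o(D_2).$$
With Step 3, this gives $\mathbb E_N[|Y|;|Y|\le3/4]\ge cD_2$, whereas $\mathbb E_N[|Y|;|Y|>3/4]=o(D_2)$. So for large $n$,
$$\mathbb E_N\big[|Y|;|Y|\le3/4\big]\ge\tfrac12\mathbb E_N|Y|. \tag{23}$$

**Step 5: $\mathbb E_N|Y|\ge cD_1n^{-2/3}$.** Take $g=\operatorname{sgn}y-a$, with $a\in[-1,1]$ chosen so that $\int gk\,d\nu=0$. Put $Z=S_g-\mathbb E_N[S_g]+a$. By (22),
$$\mathbb E_N[YZ]=\int|y|q_k\,d\nu+o(D_1)=(1+o(1))D_1 .$$

Without conditioning, $Z$ is a shifted compound Poisson variable with jumps bounded by $2$ and variance $O(n)$. Its mean is $\int g(1-q_k)\,d\nu+a=O(\sqrt n)$. Bound $|Y|$ by $\sum|y|$, and apply the Mecke formula and Bernstein's inequality:
$$\mathbb E_N\big[|YZ|;|Z|>n^{2/3}\big]\le\frac{D_1}{P_0}\,\mathbb E\big[|Z|+2;\,|Z|>n^{2/3}-2\big]\le CD_1e^{-cn^{1/3}}.$$
Hence $n^{2/3}\,\mathbb E_N|Y|\ge(1-o(1))D_1$.

Together with (21) and (23), this gives $\mathbb E[\Psi(X)]\ge cD_1n^{-5/3}$. The proposition follows from (19) and (20). ∎

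### A.6 Proof of Proposition 4

The sequence is aligned with $h$, with $y=0$, so Proposition 6 applies. Let $\mu_k$ be the mass at rate $hk$, and let $u_k=1/(hk)$. The constraints depend only on these masses.

For given masses, the least cost is obtained by giving higher rates to more impatient users. This cost is convex in $(\mu_k)$, being the value of a transport problem. It is continuously differentiable because the quantile function of $\alpha$ is continuous.

Differentiating the Poisson law and using (1) gives
$$\frac{\partial}{\partial\mu_k}\mathbb P(K\le N)=-nU_k,\qquad U_k=u_k\,\mathbb P(N-k<K\le N)=u_k\sum_{j=0}^{k-1}P_j .$$
A direct computation and Proposition 6 give
$$A_k:=\frac{U_{k+1}-U_k}{u_k-u_{k+1}}=\sum_{j=1}^kj(P_j-P_{j-1})=(1+o(1))\frac{z\varphi(z)k^2}{2\sigma_K^2}. \tag{24}$$
Every summand is positive, so $A_k$ is strictly increasing. Thus no three of the points $(u_k,U_k)$ are collinear. By (6), at least three rates are used. The gradients of the active constraints, including those that define the simplex, are therefore linearly independent.

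The Karush–Kuhn–Tucker conditions give multipliers $\hat\beta,\Lambda\ge0$. By convexity of the cost, $\mu$ minimizes
$$J+\sum_k\mu_k(\hat\beta u_k+\Lambda U_k)$$
over all assignments on the grid. So almost every user receives a minimizer of $\alpha u_k+V(hk)$, with $V$ as in (7). If $\Lambda=0$, all users would receive the top rate, contrary to (6). Hence $\Lambda>0$, and complementary slackness proves Statement 1.

A user strictly prefers $k+1$ to $k$ exactly when $\alpha+\hat\beta>\Lambda A_k$. Apart from ties, which have probability zero, level $k$ is therefore selected exactly when
$$\Lambda A_{k-1}<\alpha+\hat\beta<\Lambda A_k ,$$
with one inequality omitted at each end of the grid. This proves Statement 3. Since $\alpha$ has a positive density on an interval, it also shows that the levels used are consecutive.

By (24), there is $\hat\theta>0$, depending on $n$, such that $\Lambda A_k=(1+o(1))\hat\theta(hk)^2$ uniformly on the grid. The selected rate is thus uniformly within $o(1)$ of the projection of $\sqrt{(\alpha+\hat\beta)/\hat\theta}$ onto $I^+$.

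By (6), the lowest and highest thirds of $[\alpha_{\min},\alpha_{\max}]$ each contain a point where the selected rate is $r_0(\alpha)+o(1)$. The projection is inactive at these points. The affine functions $(\alpha+\hat\beta)/\hat\theta$ and $r_0(\alpha)^2$ therefore differ by $o(1)$ at two well-separated points, and hence uniformly. This proves Statement 2. ∎
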